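# Approachability by renegotiation: nonconvex targets and convex barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the doubly averaging dynamics of Bauso and Notarstefano, $n$ players repeat a finite vector-payoff game, each against its own adversary, and mix their average payoffs with doubly stochastic weights. We ask whether identical players can use this mixing to approach a set that none of them can approach alone. They can, if they choose the weights jointly and need not reach consensus. For a fixed game and a compact target, we prove that sufficiently large groups can keep every member asymptotically within any prescribed distance of the target if and only if the target has no *convex barrier*. This is a finite family of convex functions satisfying coupled Lyapunov inequalities. Deleting the word "convex" gives the exact criterion for one player. For every $n\ge2$ we exhibit a game and a union of four rectangles in $\mathbb R^4$ that $n$ players can approach and fewer cannot.

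## I. Introduction

Bauso and Notarstefano [1] study players who alternate two operations: they average their past allocations with one another, and they add a new reward obtained against an adversary. If each player satisfies Blackwell's condition for a convex set, the allocations approach that set. In their analysis, renegotiation is a step that does no harm. We ask what it can achieve.

**Motivations.** Blackwell's theory covers nonconvex targets, and for these renegotiation adds a new kind of move. An isolated average changes by $O(1/t)$ at time $t$, whereas players who pool their allocations can jump across a gap in the target. Each jump uses up dispersion among the players, which they must then rebuild against the adversaries. The question is when this cycle can be sustained forever.

**Highlights of contributions.** We consider identical players who coordinate their actions and weights, with a fixed finite game and a compact target.

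1. We characterize the targets that large groups can approach to any accuracy (Theorem 2). For these targets, $n$ players achieve asymptotic mean distance $O(n^{-1/(2d+2)})$ in dimension $d$ (Theorem 1). For every other target, the adversaries enforce a positive error independent of $n$.
2. One system of inequalities governs three problems. Its smooth solutions obstruct one player, its convex solutions obstruct large groups, and its affine solutions obstruct approaching the convex hull. There are no other obstructions (Theorems 2 and 3).
3. The least number of players needed can be any integer. Some targets can be approached to any accuracy by large groups, but exactly by none (Theorem 4).

**Related literature.** Blackwell [2] proved that B-sets are approachable. Hou [3] and Spinat [4] proved that every closed approachable set contains one. Perchet and Quincampoix [5] extended this characterization to spaces of measures, for one decision maker with partial monitoring. Bauso and Norman [6] treat populations with randomly matched opponents and no pooling. Collina et al. [7] characterize the convex sets that several learners in one game can approach without shared randomness. We know of no earlier characterization for nonconvex targets with renegotiation, and no earlier example in which renegotiation helps identical players.

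Several tools are borrowed. The link between averaging and convex functions is classical [8]. Our potential is a barycentric transport cost [9], and Lemma 3 is a variant of a theorem of Gozlan and Juillet [10]. Lemma 4 is the Shapley–Folkman argument [11]. Lemma 2 adapts the elimination idea of [3], [4]. Coupled Lyapunov inequalities are standard for Markov jump systems [12], and the proof of Theorem 2 uses an auxiliary trajectory in the manner of [13].

Section II sets up the model, Section III states the results, and Section IV gives examples. Section V concludes. Proofs are in the Appendix.

**Notation.** We write $x'$ for the transpose, $\|x\|$ for the Euclidean norm, and $\Delta(S)$ for the simplex over a finite set $S$. The space $\mathcal P(X)$ of probability measures on a compact set $X$ carries the weak topology, which the Wasserstein distances $W_1$ and $W_2$ both metrize. We put $\mu(f)=\int f\,d\mu$. For points $y=(y_1,\dots,y_n)$ and weights $\pi$, we put $\pi y=\sum_i\pi_iy_i$.

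## II. Reward allocation with controlled renegotiation

Each player $i\in N=\{1,\dots,n\}$ holds an allocation $\hat x_i(t)\in\mathbb R^d$. As in [1], it receives a reward $x_i(t+1)$ and updates
$$
w_i(t)=\sum_{j=1}^n a^i_j(t)\hat x_j(t),\qquad
\hat x_i(t+1)=\frac{t}{t+1}w_i(t)+\frac1{t+1}x_i(t+1).\tag{1}
$$
In [1] one has $d=n$; here $d$ stays fixed as $n$ varies. The mean distance to the target $X$ is
$$
D(t)=\frac1n\sum_{i=1}^n\operatorname{dist}(\hat x_i(t),X).
$$

The players *guarantee* an event if they have a strategy under which it has probability one against every strategy of the adversaries. We call $X$ *$n$-approachable* if $n$ players can guarantee $D(t)\to0$. We call it *collectively approachable* if, for every $\varepsilon>0$ and all sufficiently large $n$, they can guarantee
$$
\limsup_{t\to\infty}\ \max_i\operatorname{dist}(\hat x_i(t),X)\le\varepsilon .
$$

**Problem.** Determine the collectively approachable sets, and compare them with the $1$-approachable sets.

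### A. Motivations

Think of $\hat x_i$ as a bundle of $d$ goods, and of $X$ as the set of acceptable bundles. If there are several alternative ways of being acceptable, $X$ is a union of convex sets. Renegotiation then lets a coalition pool its holdings and pass from one alternative to another.

### B. Main assumptions

The following assumptions hold throughout.

**Assumption 1.** Each matrix $A(t)=[a^i_j(t)]$ is doubly stochastic and is chosen by the players on the basis of the history.

No connectivity is imposed. Our strategies only use matrices that average uniformly within the coalitions of a partition of $N$. These satisfy the weight assumption of [1] with $\alpha=1/n$.

**Assumption 2.** Each player faces its own adversary in the same game $g:S_1\times S_2\to\mathbb R^d$, with $S_1,S_2$ finite, and $x_i(t+1)$ is its payoff. Everyone observes past play and $A(t)$, and then actions are chosen simultaneously. Each side may coordinate and randomize jointly.

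We extend $g$ bilinearly and let $K$ be the convex hull of its values. Initial allocations lie in $K$, so all allocations do.

**Assumption 3.** The target $X$ is a nonempty compact subset of $K$. Units are chosen so that $\operatorname{diam}K\le1$.

For $\lambda\in\mathbb R^d$ and $\phi\in C^1(\mathbb R^d)$, define
$$
H(x,\lambda)=\max_{p\in\Delta(S_1)}\min_{q\in\Delta(S_2)}\lambda'\big(g(p,q)-x\big),\qquad
\mathcal H\phi(x)=H(x,\nabla\phi(x)).
$$
The function $H$ is affine in $x$ and positively homogeneous in $\lambda$. For $x\in K$ it is $1$-Lipschitz in $\lambda$.

A nonempty closed set $Y$ is a *B-set* if every $z\notin Y$ has a nearest point $y\in Y$ with $H(y,y-z)\ge0$. Blackwell's theorem [2] states that one player can guarantee convergence of its average payoff to any B-set.

## III. Main results

### A. Barriers and collective B-sets

A *barrier* for $X$ consists of finitely many functions $\phi_1,\dots,\phi_L\in C^1(\mathbb R^d)$ and rates $r_{ab}\ge0$ such that
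$$
\mathcal H\phi_a(x)+\sum_{b=1}^Lr_{ab}\big(\phi_b(x)-\phi_a(x)\big)<0
\qquad\text{for all }x\in X\text{ and all }a.\tag{2}
$$
It is *convex*, or *affine*, if all the $\phi_a$ are.

The adversaries use a barrier by pushing down $\phi_a$, while the index $a$ follows a Markov chain independent of the play. If $\phi_a$ is convex, renegotiation cannot undo their progress.

**Lemma 1.** *If $X$ has a convex barrier, there is $c_0>0$ such that, for every $n$, the adversaries have a strategy ensuring*
$$
\liminf_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\frac{D(t)}t\ge c_0\quad\text{w.p.1}
$$
*against every strategy of the players. In particular, $\limsup_tD(t)\ge c_0$. For $n=1$, the same holds for any barrier.*

The players' certificate is a set of distributions of allocations. A *collective B-set* is a nonempty compact convex set $\mathcal B\subseteq\mathcal P(X)$ such that, for every convex $\phi\in C^1(\mathbb R^d)$,
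$$
\mu\in\arg\min_{\nu\in\mathcal B}\nu(\phi)\quad\Longrightarrow\quad\mu(\mathcal H\phi)\ge0.\tag{3}
$$
Thus Blackwell's inequality is required only on average over the population, and only for normals that form the gradient of a convex function.

**Lemma 2.** *Let $\mathcal C$ be either $C^1(\mathbb R^d)$ or its cone of convex functions, and suppose that $X$ has no barrier with all functions in $\mathcal C$. Then there is a nonempty compact convex $\mathcal B\subseteq\mathcal P(X)$ such that, for each $\phi\in\mathcal C$, some minimizer $\mu$ of $\mu(\phi)$ over $\mathcal B$ satisfies $\mu(\mathcal H\phi)\ge0$. In the convex case, $\mathcal B$ is a collective B-set.*

### B. Approachability by coalitions

Fix a collective B-set $\mathcal B$ in Lemmas 3, 5 and 6. A *plan* is a random pair $(\xi,\Pi)\in X\times\Delta(N)$ such that the law of $\xi$ belongs to $\mathcal B$ and $\mathbb E\Pi_i=1/n$ for all $i$. For $y\in K^n$, let
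$$
\rho(y)^2=\min_{\text{plans}}\mathbb E\|\xi-\Pi y\|^2 .
$$
The minimum exists by compactness. It measures how close averaging could bring the population to $\mathcal B$ if players were divisible. An optimal plan takes the place of the projection used in [1].

**Lemma 3.** *For every optimal plan there is a convex $\phi$ with $1$-Lipschitz gradient such that $\xi-\Pi y=\nabla\phi(\xi)$ almost surely and $\mathbb E\,\mathcal H\phi(\xi)\ge0$.*

The next lemma turns divisible players into coalitions.

**Lemma 4.** *Let $y\in K^n$, and let $(\xi,\Pi)\in X\times\Delta(N)$ be random with $\mathbb E\Pi_i=1/n$. Partition $X$ into $M$ Borel cells $C_c$. For the cells with $m_c=\mathbb P(\xi\in C_c)>0$, put $u_c=\mathbb E[\Pi y\mid\xi\in C_c]$. There are weights $\omega_{ic}\ge0$ with*
$$
\sum_c\omega_{ic}=1,\qquad\sum_i\omega_{ic}=nm_c,\qquad\sum_i\omega_{ic}y_i=nm_cu_c,\tag{4}
$$
*such that the coalitions $N_c=\{i:\omega_{ic}=1\}$ leave out at most $M(d+1)$ players. Moreover,*
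$$
\sum_c\Big\|\sum_{i\in N_c}(y_i-u_c)\Big\|\le M(d+1).\tag{5}
$$

Together these give a contraction estimate for an epoch of constant mixed actions.

**Lemma 5.** *Let $3\sqrt d\,n^{-1/(d+1)}\le h\le1/2$ and $y\in K^n$. There are mixed actions $p_i$ and a partition of $N$ with the following properties, where $w_i$ is the mean of $y$ over the coalition of $i$.*

*(a) $\frac1n\sum_i\operatorname{dist}(w_i,X)\le\rho(y)+3h$.*

*(b) Let $\tau\in[h,2h]$, and let each $\bar x_i\in K$ be within $h$ of $g(p_i,q_i)$ for some $q_i\in\Delta(S_2)$. Then, for both $z=y$ and $z=w$,*
$$
\rho\big((1-\tau)z+\tau\bar x\big)^2\le(1-h)\rho(y)^2+17h^2.\tag{6}
$$

**Theorem 1.** *If $X$ has no convex barrier, then for every $n$ the players can guarantee*
$$
\limsup_{t\to\infty}D(t)\le13\,d^{1/4}\,n^{-1/(2d+2)}.
$$
*For fixed $n$, they renegotiate and change their mixed actions only $O(\log t)$ times up to time $t$.*

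Theorem 1 allows a few players to be far from $X$. The following lemma absorbs them into large coalitions while keeping $\rho$ below the same threshold.

**Lemma 6.** *For every $\gamma>0$ there are $\eta>0$ and $n_0$ with the following property. If $n\ge n_0$, $y\in K^n$ and $\rho(y)\le\eta$, then there are a partition of $N$, with coalition means $w_i$, and a point $y^+\in X^n$ such that*
$$
\rho(y^+)\le\eta,\qquad\max_i\|w_i-y_i^+\|\le\gamma .
$$

This leads to the characterization.

**Theorem 2.** *Under Assumptions 1–3, the following are equivalent:*

*(i) $X$ is collectively approachable;*

*(ii) $X$ has no convex barrier;*

*(iii) $\mathcal P(X)$ contains a collective B-set.*

### C. Comparison with a single player

Renegotiation deprives the adversaries of exactly the nonconvex barriers.

**Theorem 3.** *The set $X$ is $1$-approachable if and only if it has no barrier. Its convex hull is $1$-approachable if and only if $X$ has no affine barrier.*

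The second statement is Blackwell's criterion for convex sets in the present language. The first is a dual form of the Hou–Spinat theorem. We can now identify cases in which renegotiation gains nothing.

**Corollary 1.** *The set $X$ is $1$-approachable in each of the following cases:*

*(a) $X$ is collectively approachable and convex;*

*(b) $X$ is collectively approachable and has zero one-dimensional Hausdorff measure;*

*(c) for some $n$, the players can guarantee that both $D(t)\to0$ and $\max_{i,j}\|\hat x_i(t)-\hat x_j(t)\|\to0$.*

Parts (a) and (c) explain why no gain appears in [1], where the target is convex and the players reach consensus.

## IV. Examples

The examples can be rescaled to satisfy $\operatorname{diam}K\le1$. Fix $\theta\in(0,1)$ and consider the points
$$
\begin{aligned}
o&=(0,0,0), & s_1&=(1,1-\theta,0), & s_2&=(1,-\theta,0),\\
o^*&=(1,0,0), & s_1^*&=(0,0,1-\theta), & s_2^*&=(0,0,-\theta).
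\end{aligned}
$$
The sets $V=[o,s_1]\cup[o,s_2]$ and $V^*=[o^*,s_1^*]\cup[o^*,s_2^*]$ are disjoint. The apex of each lies between the tips of the other:
$$
o^*=\theta s_1+(1-\theta)s_2,\qquad o=\theta s_1^*+(1-\theta)s_2^*.
$$
Define a game by $g(j,k)=(k,j)\in\mathbb R\times\mathbb R^3$, where
$$
S_1=\{o,\ o^*,\ 2s_1-o,\ 2s_2-o,\ 2s_1^*-o^*,\ 2s_2^*-o^*\},\qquad S_2=\{0,1\}.
$$
The target is the union of four rectangles
$$
X_\theta=\big([0,\tfrac78]\times V\big)\cup\big([\tfrac18,1]\times V^*\big).
$$

The adversaries control the first coordinate, so they can force the players to change component again and again. A group does this by spreading along the arms of one V and then pooling onto the apex of the other.

**Theorem 4.** *The set $X_\theta$ is collectively approachable for every $\theta\in(0,1)$. If $\theta$ is rational, the least $n$ for which $X_\theta$ is $n$-approachable is the denominator of $\theta$ in lowest terms. If $\theta$ is irrational, there is no such $n$.*

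In particular, the tolerance $\varepsilon$ cannot be removed from Theorem 2.

A second example shows that (2) must allow several functions. Let $g(j,k)=(k,j)$ with $j,k\in\{0,1\}$. Let $X$ be the graph of the function that equals $0$ on $[0,\frac14]$, equals $1$ on $[\frac12,1]$, and is affine in between.

Playing alike, the adversaries can repeatedly move all first coordinates from $\frac14+o(1)$ to $\frac12+o(1)$ between times $t$ and $3t/2$. Meanwhile the mean second coordinate changes by at most $\frac13$. So $X$ is not collectively approachable, and it has a convex barrier.

However, $\mathcal H\phi(x)\ge\min_{q\in[0,1]}\partial_1\phi(x)(q-x_1)$ on $X$. A barrier with $L=1$ would therefore need $\partial_1\phi$ to be negative at the left end of the graph, positive at the right end, and nowhere zero on it. This is impossible.

## V. Conclusions

Doubly stochastic renegotiation enlarges the class of approachable sets, and convex barriers describe the enlargement exactly for large groups. The strategies given here are centrally coordinated, and we do not know whether local rules suffice. We also leave open the best exponent in Theorem 1, an explicit group size in Theorem 2, and an exact criterion for fixed $n\ge2$.

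## Appendix

### Proof of Lemma 1

Let $F_a$ be the left side of (2). By continuity and compactness, there are $\beta,C>0$ such that $F_a(x)\le-\beta+C\operatorname{dist}(x,X)$ on $K$ for all $a$.

The adversaries run a common Markov chain $a(t)$, independent of the play. For large $t$, it jumps from $a$ to $b\ne a$ with probability $r_{ab}/(t+1)$. At stage $t+1$, adversary $i$ plays a minimax action in the scalar game $\lambda'g$, where $\lambda=\nabla\phi_{a(t)}(w_i(t))$. Put
$$
\Psi(t)=\frac1n\sum_i\phi_{a(t)}(\hat x_i(t)),\qquad
\Psi_w(t)=\frac1n\sum_i\phi_{a(t)}(w_i(t)).
$$
Convexity and double stochasticity give $\Psi_w(t)\le\Psi(t)$. For $n=1$, equality holds without convexity.

Let $\mathcal F_t$ contain the history up to and including $a(t)$ and $A(t)$. Since $\hat x_i(t+1)-w_i(t)=(x_i(t+1)-w_i(t))/(t+1)$, a first-order expansion gives
$$
\begin{aligned}
\mathbb E[\Psi(t+1)\mid\mathcal F_t]
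&\le\Psi_w(t)+\frac1{t+1}\Big(\frac1n\sum_iF_{a(t)}(w_i(t))+o(1)\Big)\\
&\le\Psi(t)+\frac{-\beta+CD(t+1)+o(1)}{t+1}.
\end{aligned}
$$
The errors are deterministic. The last step holds pathwise, because $\|\hat x_i(t+1)-w_i(t)\|\le1/(t+1)$.

The difference $\Psi(t+1)-\Psi_w(t)$ is bounded, and it is $O(1/t)$ unless the chain jumps. Hence the martingale differences $\Psi(t+1)-\mathbb E[\Psi(t+1)\mid\mathcal F_t]$ have second moments $O(1/t)$. As $\sum_{t\ge2}1/(t\log^2t)<\infty$, martingale convergence and Kronecker's lemma show that their sum up to $T$ is $o(\log T)$ almost surely. Summing the displayed inequality and using that $\Psi$ is bounded proves the claim with $c_0=\beta/C$. ∎

### Proof of Lemma 2

Call a list $\phi_1,\dots,\phi_L\in\mathcal C$ *triangular* if there are $s_a>0$ and $R_{ab}\ge0$ such that
$$
\mathcal H\phi_a-s_a\phi_a+\sum_{b<a}R_{ab}\phi_b<0\quad\text{on }X,\text{ for all }a.\tag{7}
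$$
Set $R_{ab}=0$ for $b\ge a$. A concatenation of triangular lists is triangular. Let $\mathcal V$ consist of all functions occurring in such lists, and define the compact convex set
$$
\mathcal B=\{\mu\in\mathcal P(X):\mu(\phi)\ge0\text{ for all }\phi\in\mathcal V\}.
$$

*Step 1: separation.* Suppose $f\in C(X)$ satisfies $\mu(f)<0$ for all $\mu\in\mathcal B$. We claim that $f+\sum_bR_b\phi_b<0$ on $X$ for finitely many $\phi_b\in\mathcal V$ and $R_b\ge0$.

Otherwise the convex set $f+\operatorname{cone}\mathcal V$ misses the open cone of strictly negative functions. The Hahn–Banach and Riesz theorems then give $\mu\in\mathcal P(X)$ that is nonnegative on $f+\operatorname{cone}\mathcal V$. Thus $\mu\in\mathcal B$ and $\mu(f)\ge0$, a contradiction.

*Step 2: $\mathcal B$ is nonempty.* If it were empty, Step 1 with $f=0$ would give a triangular list and $\pi_b\ge0$ with $\sum_b\pi_b\phi_b<0$ on $X$.

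Replacing each $\phi_a$ by $\kappa^a\phi_a$ preserves (7), with $R_{ab}$ replaced by $\kappa^{a-b}R_{ab}$. Taking $\kappa>0$ small, we may assume $e_a:=s_a-\sum_bR_{ab}\ge0$. Rescale the $\pi_b$ accordingly and normalize their sum to one. The rates $r_{ab}=R_{ab}+e_a\pi_b$ satisfy $\sum_br_{ab}=s_a$. Adding $e_a\sum_b\pi_b\phi_b\le0$ to (7) gives (2), contrary to the hypothesis.

*Step 3: some minimizer.* Let $\phi\in\mathcal C$, normalized so that $\min_{\mathcal B}\mu(\phi)=0$. Suppose every minimizer has $\mu(\mathcal H\phi)<0$. The relatively open sets $\{\mu\in\mathcal B:\mu(\mathcal H\phi)<s\mu(\phi)\}$ increase with $s>0$ and cover $\mathcal B$, so one of them equals $\mathcal B$.

For this $s$ and small $\gamma>0$, the function $\psi=\phi-\gamma$ satisfies $\mu(\mathcal H\psi-s\psi)<0$ on $\mathcal B$. By Step 1, $\psi$ can be appended to a triangular list. Then $\psi\in\mathcal V$, so $\mu(\phi)\ge\gamma$ on $\mathcal B$, a contradiction.

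*Step 4: every minimizer, in the convex case.* Let $\phi$ be convex and $C^1$, and let $U$ be a closed ball containing $K$ in its interior. For $\eta>0$, define
$$
\psi_\eta(x)=\max_{y\in U}\big\{\phi(y)+\nabla\phi(y)'(x-y)+\eta H(x,\nabla\phi(y))\big\}.
$$
This is a maximum of affine functions of $x$, hence convex. Choosing $y=x$ shows that $\psi_\eta\ge\phi+\eta\mathcal H\phi$ on $U$.

It follows that, for $x\in U$ and any maximizer $y$, the nonnegative gap $\phi(x)-\phi(y)-\nabla\phi(y)'(x-y)$ is $O(\eta)$. A zero gap forces $\nabla\phi(y)=\nabla\phi(x)$. By compactness, $\nabla\phi(y)-\nabla\phi(x)\to0$ uniformly as $\eta\to0$. Therefore $\psi_\eta=\phi+\eta\mathcal H\phi+o(\eta)$ uniformly on $U$.

Mollifying at scale $\eta^2$ gives smooth convex functions $\phi_\eta$ with the same expansion. When differentiable convex functions converge to a differentiable convex function on an open convex set, their gradients converge uniformly on compact subsets [14, Theorem 25.7]. Hence $\mathcal H\phi_\eta\to\mathcal H\phi$ uniformly on $X$.

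Let $\mu$ be any minimizer for $\phi$, and let $\mu_\eta$ be the minimizer for $\phi_\eta$ supplied by Step 3. The two minimality properties give $\mu(\phi_\eta-\phi)\ge\mu_\eta(\phi_\eta-\phi)$. Dividing by $\eta$,
$$
\mu(\mathcal H\phi)\ge\mu_\eta(\mathcal H\phi)-o(1)=\mu_\eta(\mathcal H\phi_\eta)-o(1)\ge-o(1).
$$
This proves (3). ∎

### Proof of Lemma 3

For $m\in\Delta(N)$, let $J(m)$ be the minimum of $\frac12\mathbb E\|\xi-\Pi y\|^2$ subject to $\operatorname{law}(\xi)\in\mathcal B$ and $\mathbb E\Pi=m$. The function $J$ is finite and convex, so it has a subgradient $-\beta$ at the center of the simplex. An optimal plan therefore minimizes
$$
\mathbb E\big[\tfrac12\|\xi-\Pi y\|^2+\beta'\Pi\big]
$$
subject only to $\operatorname{law}(\xi)\in\mathcal B$. Put
$$
\phi(x)=\min_{\pi\in\Delta(N)}\big\{\tfrac12\|x-\pi y\|^2+\beta'\pi\big\}.
$$
A minimizing $\pi$ can be selected measurably. Hence the law of $\xi$ minimizes $\mu(\phi)$ over $\mathcal B$, and $\Pi$ almost surely attains the minimum defining $\phi(\xi)$.

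The function $\phi$ is the Moreau envelope of the closed proper convex function $w\mapsto\min\{\beta'\pi:\pi\in\Delta(N),\ \pi y=w\}$. It is therefore convex with $1$-Lipschitz gradient, and $\nabla\phi(x)=x-\pi y$ for every minimizing $\pi$. Now apply (3). ∎

### Proof of Lemma 4

The nonnegative solutions of (4) form a polytope, which contains $\omega_{ic}=n\,\mathbb E[\Pi_i\mathbf 1_{\{\xi\in C_c\}}]$. It is defined by at most $n+M(d+1)$ equations, so a vertex has at most that many nonzero entries. Every row has a nonzero entry. Hence at most $M(d+1)$ rows have more than one.

Let $N_0$ be the set of these rows. By (4),
$$
\sum_{i\in N_c}(y_i-u_c)=-\sum_{i\in N_0}\omega_{ic}(y_i-u_c).
$$
Taking norms and summing over $c$ gives (5). ∎

### Proof of Lemma 5

A cubic grid divides $X$ into $M\le(2\sqrt d/h)^d$ cells of diameter at most $h$. Since $(3/2)^{d+1}\ge d+1$, the lower bound on $h$ gives $M(d+1)\le nh$.

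Apply Lemmas 3 and 4 to an optimal plan for $y$, and put
$$
\xi_c=\mathbb E[\xi\mid\xi\in C_c],\qquad
\lambda_c=\xi_c-u_c=\mathbb E[\nabla\phi(\xi)\mid\xi\in C_c].
$$
Then $\|\lambda_c\|\le1$. On the event $\xi\in C_c$, both $\|\xi-\xi_c\|$ and $\|\nabla\phi(\xi)-\lambda_c\|$ are at most $h$. Jensen's inequality and the properties of $H$ give
$$
\sum_cm_c\|\lambda_c\|^2\le\rho(y)^2,\qquad
\sum_cm_cH(\xi_c,\lambda_c)\ge\mathbb E\,\mathcal H\phi(\xi)-h\ge-h.\tag{8}
$$
Members of $N_c$ play a maximin action in the scalar game $\lambda_c'g$. The remaining players, at most $nh$ of them, form singletons and play arbitrarily.

(a) For $i\in N_c$, we have $\operatorname{dist}(w_i,X)\le\|w_i-u_c\|+\|\lambda_c\|+h$. By (5), (8) and $|N_c|\le nm_c$, these players contribute at most $h+\rho(y)+h$ to the mean. The remaining players contribute at most $h$.

(b) Define $\Pi^+_i=\omega_{ic}/(nm_c)$ on the event $\xi\in C_c$. By (4), $(\xi,\Pi^+)$ is a plan. On that event $\Pi^+z=u_c$ for both choices of $z$, because $\omega_{ic}$ is constant in $i$ on each coalition. Let $\bar g_c\in K$ be the value of $\Pi^+\bar x$ there.

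For $i\in N_c$, we have $\lambda_c'(\bar x_i-\xi_c)\ge H(\xi_c,\lambda_c)-h$. For any other $i$, the same holds with $1$ in place of $h$, since $\operatorname{diam}K\le1$. Weighting by $\omega_{ic}/n$ and using (8),
$$
\sum_cm_c\lambda_c'(\bar g_c-\xi_c)\ge-3h.
$$
As $\xi-\xi_c$ has conditional mean zero on each cell,
$$
\begin{aligned}
\rho\big((1-\tau)z+\tau\bar x\big)^2
&\le h^2+\sum_cm_c\big\|(1-\tau)\lambda_c-\tau(\bar g_c-\xi_c)\big\|^2\\
&\le h^2+(1-\tau)^2\rho(y)^2+6\tau h+\tau^2 .
\end{aligned}
$$
With $h\le\tau\le2h$, this gives (6). ∎

### Proof of Theorem 1

Lemma 2 provides a collective B-set. Take $h=3\sqrt d\,n^{-1/(d+1)}$. If $h>1/2$, the asserted bound exceeds one and is trivial.

Otherwise define epochs by
$$
t_0=1,\qquad t_{k+1}=\lceil t_k/(1-h)\rceil,\qquad\tau_k=1-t_k/t_{k+1}.\tag{9}
$$
Then $\tau_k\ge h$ and $\tau_k\to h$. At time $t_k$, apply Lemma 5 to $y=\hat x(t_k)$ and average within its coalitions. Until time $t_{k+1}$, player $i$ samples its actions independently from $p_i$, and there is no further renegotiation. Thus
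$$
\hat x_i(t_{k+1})=(1-\tau_k)w_i(t_k)+\tau_k\bar x_i,
$$
where $\bar x_i$ is its mean reward over the epoch.

Let $q_i$ be the empirical distribution of adversary $i$'s actions over the epoch. The epoch has length at least $ht_{k+1}$. By the strong law for bounded martingale differences, $\bar x_i-g(p_i,q_i)\to0$ almost surely as $k\to\infty$. So (6) applies for all large $k$, and $\limsup_k\rho(\hat x(t_k))^2\le17h$.

During epoch $k$, each allocation stays within $\tau_k$ of $w_i(t_k)$. Lemma 5(a) now gives
$$
\limsup_tD(t)\le\sqrt{17h}+4h\le7\sqrt h\le13\,d^{1/4}n^{-1/(2d+2)}.\qquad∎
$$

### Proof of Lemma 6

Partition $X$ into $M$ Borel cells of diameter at most $\gamma/3$. For $\mu\in\mathcal B$, let $m(\mu)$ be the least positive $\mu$-mass of a cell. The open $W_1$-balls with center $\mu$ and radius $\gamma m(\mu)/6$ cover $\mathcal B$. Fix a finite subcover, and let $\eta$ be its smallest radius. For each center $\mu$ and each cell of positive $\mu$-mass, fix a sequence in $C_c$ whose empirical measures converge to $\mu(\cdot\mid C_c)$. None of these choices depends on $n$.

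Suppose $\rho(y)\le\eta$, and take an optimal plan $(\xi,\Pi)$. The law of $\xi$ lies in one of the balls, with center $\mu$ say. Enlarging the probability space, choose $\xi^*$ of law $\mu$ with $\mathbb E\|\xi^*-\xi\|\le\gamma m(\mu)/6$. Then
$$
\mathbb E\|\xi^*-\Pi y\|\le\gamma m(\mu)/3 .
$$
Apply Lemma 4 to $(\xi^*,\Pi)$. Each $u_c$ is within $\gamma/3$ of $\mathbb E[\xi^*\mid\xi^*\in C_c]$, and hence within $2\gamma/3$ of every point of $C_c$.

Add the leftover players to one of the coalitions. Both $\big||N_c|-n\mu(C_c)\big|$ and $\|\sum_{i\in N_c}(y_i-u_c)\|$ are then at most $2M(d+1)$. There are finitely many centers. So for large $n$, uniformly in $y$, each coalition mean is within $\gamma/3$ of $u_c$.

Let the points $y_i^+$, $i\in N_c$, be the first $|N_c|$ terms of the sequence fixed for $\mu$ and $C_c$. Then $\|w_i-y_i^+\|\le\gamma$ for all $i$. For large $n$, again uniformly in $y$, the empirical measure of $y^+$ is within $W_2$-distance $\eta$ of $\mu$. An optimal coupling of these two measures defines a plan in which $\Pi$ is a vertex of the simplex. Hence $\rho(y^+)\le\eta$. ∎

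### Proof of Theorem 2

Lemma 1 gives (i)⇒(ii), and Lemma 2 gives (ii)⇒(iii).

Assume (iii) and fix $\varepsilon\in(0,1/2)$. Take $\eta$ from Lemma 6 with $\gamma=\varepsilon^2$, and put $h=\min\{\varepsilon,\eta^2/18\}$. Let $n$ be large enough for Lemmas 5 and 6. Use the epochs (9), and choose an integer $\ell$ with
$$
\varepsilon\le1-(1-h)^\ell\le2\varepsilon .
$$

The players maintain auxiliary allocations $y_i$, starting from $y_i(1)=\hat x_i(1)$. These follow (1) with the actual rewards but with identity weights. At each time $t_k$ the players do two things.

1. If $\ell$ divides $k$ and $\rho(y)\le\eta$, they *reset*: they average the actual allocations within the coalitions that Lemma 6 gives for $y$, and replace $y$ by $y^+$.
2. They choose the mixed actions for the epoch by applying Lemma 5 to the current $y$.

No other renegotiation takes place.

As in the proof of Theorem 1, almost surely (6) holds with $z=y$ in all late epochs. While $\rho(y)>\eta$, there is no reset, and $\rho(y)^2$ falls by at least $h^2$ per epoch. Once $\rho(y)\le\eta$, both (6) and the resets preserve this inequality. So a reset eventually occurs every $\ell$ epochs.

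Let $e$ be the largest distance between a player's actual and auxiliary allocations. Averaging does not increase a maximum of norms, so a reset increases $e$ by at most $\gamma$. Between consecutive resets, $e$ is multiplied by $t_k/t_{k+\ell}\le1-\varepsilon$. The values of $e$ just after resets therefore have limit superior at most $\gamma/\varepsilon=\varepsilon$.

Just after a reset, every $y_i$ lies in $X$. Before the next reset, each actual allocation moves by at most $1-t_k/t_{k+\ell}\le2\varepsilon+o(1)$. Hence
$$
\limsup_t\max_i\operatorname{dist}(\hat x_i(t),X)\le3\varepsilon\quad\text{w.p.1},
$$
which proves (i). ∎

### Proof of Theorem 3

By Lemma 1, a barrier rules out $1$-approachability. Conversely, suppose there is no barrier, and take $\mathcal B$ from Lemma 2 with $\mathcal C=C^1(\mathbb R^d)$. Let $Y\subseteq X$ be the closure of the union of the supports of its members. We show that $Y$ is a B-set.

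Fix $z\notin Y$, and let $f_s(x)=\exp(-s\|x-z\|^2)$ for $s>0$. Then
$$
\mathcal H(-f_s)(x)=2sf_s(x)H(x,x-z).
$$
By Lemma 2, some maximizer $\mu_s$ of $\mu(f_s)$ over $\mathcal B$ has the property that $\sigma_s=f_s\mu_s/\mu_s(f_s)$ satisfies $\int H(x,x-z)\,d\sigma_s(x)\ge0$.

Let $\operatorname{dist}(z,Y)<r_1<r_2$. Some member of $\mathcal B$ gives mass $m>0$ to the ball of radius $r_1$ about $z$. So $\mu_s(f_s)\ge me^{-sr_1^2}$, and as $s\to\infty$,
$$
\sigma_s\{x:\|x-z\|\ge r_2\}\le m^{-1}e^{-s(r_2^2-r_1^2)}\to0 .
$$
Every limit point of $\sigma_s$ is thus supported on the points of $Y$ nearest to $z$. One of these points $y$ satisfies $H(y,y-z)\ge0$, and Blackwell's theorem applies.

For an affine barrier, the left side of (2) is affine in $x$. It is therefore also a barrier for $\operatorname{conv}X$, which is then not $1$-approachable. If there is no affine barrier, then $\max_{x\in X}H(x,\lambda)\ge0$ for every $\lambda$. Let $y$ be the projection of a point $z$ on $\operatorname{conv}X$. Then $y$ maximizes $H(\cdot,y-z)$ over $\operatorname{conv}X$, so $H(y,y-z)\ge0$. Hence $\operatorname{conv}X$ is a B-set. ∎

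### Proof of Corollary 1

(a) Affine barriers are convex, so the claim follows from Theorems 2 and 3.

(b) If some $x\in X$ has $H(x,\lambda)\ge0$ for all $\lambda$, then $\{x\}$ is a B-set and we are done. Otherwise, compactness gives $\lambda_1,\dots,\lambda_L$ and $\delta>0$ with $\min_aH(x,\lambda_a)<-2\delta$ on $X$. For constants $|c_a|<\delta$, consider the convex function
$$
\phi(x)=\max_a\{c_a-H(x,\lambda_a)\}.
$$
Its $a$th affine piece has gradient $\lambda_a$.

Every real affine image of $X$ is Lebesgue null. So for almost all choices of the constants, the maximizing index $a$ is unique at each $x\in X$. This index satisfies $H(x,\lambda_a)<0$. Mollifying at a sufficiently small scale does not change $\nabla\phi$ on $X$. This gives a convex barrier, contrary to Theorem 2.

(c) A single player simulates the $n$ players, giving each simulated adversary the action of the real one. At each stage it plays the action of a uniformly drawn simulated player. Its reward differs from $\frac1n\sum_ix_i(t)$ by a bounded martingale difference.

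By double stochasticity, the time average of $\frac1n\sum_ix_i(t)$ is the barycenter $\frac1n\sum_i\hat x_i(t)$. Consensus and $D(t)\to0$ imply that the barycenter approaches $X$. By the strong law, so does the single player's average. ∎

### Proof of Theorem 4

*Sufficiency when $\theta n$ is an integer.* Everyone plays $o$ at the first stage. The grand coalition averages at the times $2^k$, $k\ge0$, and there is no other renegotiation. We arrange that the common allocation after averaging is $(\zeta_k,o)$ or $(\zeta_k,o^*)$. During the following epoch, the players head for $o$ if $\zeta_k\le1/2$, and for $o^*$ otherwise.

To stay at $o$, all play $o$. To pass from $o$ to $o^*$, a group of $\theta n$ players plays $2s_1-o$ and the rest play $2s_2-o$. Their last three coordinates travel along the arms of $V$ and reach $s_1$ and $s_2$ at time $2^{k+1}$. The average is then $o^*$. Epochs starting at $o^*$ are symmetric.

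If epoch $k\ge1$ starts at $o$, then $\zeta_{k-1}\le1/2$. Hence $\zeta_k\le3/4$, and all first coordinates are at most $7/8$ throughout the epoch. If it starts at $o^*$, they are likewise at least $1/8$. So $\hat x_i(t)\in X_\theta$ for all $i$ and all $t>2$.

*Necessity.* Suppose that $X_\theta$ is $n$-approachable. Let all adversaries play one fixed sequence whose running average has limit inferior $0$ and limit superior $1$. This average is every player's first coordinate.

Fix a play on which $D(t)\to0$, and consider the last three coordinates. For large $t$, each player is near exactly one of $V$ and $V^*$. All players are near $V$ infinitely often, and all are near $V^*$ infinitely often. So for infinitely many $t$, someone is near $V$ at time $t$ and nobody is at time $t+1$.

Passing to a subsequential limit in (1), we obtain a doubly stochastic matrix $[a^i_j]$ and points $y_j\in V\cup V^*$, at least one of them in $V$, such that
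$$
w_i=\sum_ja^i_jy_j\in V^*\quad\text{for all }i .
$$

The tetrahedron with vertices $s_1,s_2,s_1^*,s_2^*$ contains $V\cup V^*$. Each $w_i$ lies in one of its faces $\operatorname{conv}\{s_1,s_2,s_b^*\}$, $b=1,2$. Every $y_j$ has positive weight in some $w_i$, so it too lies in one of these faces. These faces meet $V$ only at $s_1$ and $s_2$, because every other point of $V$ has positive barycentric coordinates at both $s_1^*$ and $s_2^*$.

Let $m_1$ and $m_2$ count the points $y_j$ at $s_1$ and $s_2$. Then $1\le m_1+m_2\le n$. The second coordinate of $\mathbb R^3$ vanishes on $V^*$, and averaging preserves its sum over the players. Hence $m_1(1-\theta)=m_2\theta$, that is,
$$
\theta=\frac{m_1}{m_1+m_2}.
$$
So $\theta$ is rational with denominator at most $n$.

*Collective approachability.* The payoffs and the compact set $X_\theta$ depend continuously on $\theta$, and the inequalities (2) are strict. A convex barrier for one value of $\theta$ would therefore be a convex barrier for a nearby rational value. This contradicts Lemma 1 and the first part of the proof. By Theorem 2, $X_\theta$ is collectively approachable. ∎
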